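\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\Om}{\Omega}
\newcommand{\pa}{\partial}
\newcommand{\ep}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The turnpike gap]{UNBOUNDED TURNPIKE GAP FOR TWO-DIMENSIONAL NAVIER--STOKES EQUATIONS AT SMALL VISCOSITY}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper compares the long-time and the stationary velocity tracking problems for the Navier--Stokes equations in any smooth, bounded, simply connected planar domain with no-slip walls. For time-dependent controls, the stationary optimum can be worse by an arbitrarily large factor. Given $M$, we construct a smooth target such that, for every sufficiently small viscosity and every initial state, the best steady cost is at least $M$ times the optimal long-time average cost. The target can be arbitrarily small in $H^1$, and the control can be confined to any open set. For time-independent controls acting in the whole domain we obtain a strict gap. For every sufficiently small viscosity there are a target and an initial state for which a steady force drives a time-periodic flow that is cheaper than every steady state.
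\end{abstract}

\maketitle

\section{Introduction}

In this article we ask how much can be lost when a flow that has to be controlled for a long time is optimized with the stationary equations. The model is the two-dimensional Navier--Stokes system with viscosity $\mu$ and a distributed control $u$, in a smooth, bounded, simply connected domain. The running cost of the velocity $y$ is
\[
J(y,u)=\tfrac12\|y-z\|_{L^2}^2+\tfrac k2\|u\|_{L^2}^2,
\]
where $k>0$ and the target $z$ does not depend on time. Let $I$ be the minimum of $J$ over all steady solutions, and let $I^T$ be the minimum of $\int_0^TJ\,dt$ over the solutions with a given initial state. The turnpike principle predicts that $I^T/T\to I$.

Zamorano \cite{Z} studied this question, motivated by the use of stationary models in aeronautical design, in two cases. For time-dependent controls he obtained a local exponential turnpike estimate, assuming that the optimal steady state is small compared with the viscosity and close to the target. For time-independent controls he obtained convergence to a stationary optimum, assuming that the admissible controls have size $O(\mu^2)$. These assumptions exclude the large Reynolds numbers of the applications. We show that in both cases the stationary approximation can fail without them.

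In the first case it does not even give the order of magnitude of the cost. For every $k>0$ and $M>1$ we find a smooth target and a number $\iota>0$ such that
\[
\limsup_{T\to\infty}\frac{I^T}{T}\le\iota\qquad\text{and}\qquad I\ge M\iota
\]
for all sufficiently small viscosities and all initial states, see Theorem \ref{thmA}. Neither the target nor $\iota$ depends on $\mu$. The target can be arbitrarily small in $H^1\cap L^\infty$, and the time-dependent control needs only an arbitrarily small open set. An unbounded factor is possible only when $k\mu^2\to0$, see Remark \ref{remsharp}.

In the second case the control cannot oscillate, but the fluid can. Let the control act in the whole domain. For every $k>0$ and every sufficiently small $\mu$ we construct a target with a unique stationary optimum, and a time-periodic flow, driven by a steady force, whose mean cost is strictly less than $I$, see Theorem \ref{thmB}. Here the target depends on $\mu$, the initial state lies on the periodic orbit, and the gap is not claimed to be large.

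The turnpike property for linear partial differential equations was proved by Porretta and Zuazua \cite{PZ1}. Local nonlinear versions are in \cite{PZ2,TZZ}. Large data are allowed in \cite{EGPZ} when the target is a steady state and the nonlinearity is globally Lipschitz. The difficulty of removing smallness of the target is discussed in \cite{TZ,GZ}, and \cite{TZs} is a recent survey. The closest positive result is due to Pighin \cite{P}: for semilinear heat equations with monotone nonlinearity and control everywhere, $I^T/T\to I$ for every bounded target. His proof uses the gradient structure of the equation, and our theorems show that the conclusion does not extend to fluids. Long-time limits for time-independent shapes in a fluid are studied in \cite{Si,HKS}. For finite-dimensional systems it is classical that periodic operation may beat steady operation \cite{BFG}.

Both constructions take place in a thin layer around a streamline of a circular flow. The first one opposes two mechanisms. A steady flow must pay to change its Bernoulli function along a streamline. We prove this uniformly in $\mu$, for competitors that are only known to be close to the target in $L^2$. (Bernoulli's law for limits of steady viscous flows is also the main tool in \cite{KPR}.) An unsteady flow can make the same change almost for free, by means of a wave that grows and decays through the Orr mechanism \cite{O,BM} and leaves a shear flow behind. The idea of connecting shear flows by small forces is due to Shnirelman \cite{Sh}. We must also control the duration and the size of the excursion, so we give a separate construction.

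The second construction is a Hopf bifurcation. A modulation of the layer is chosen so that the Reynolds stress of the bifurcating wave does part of the work of the control, while steady perturbations produce almost no such stress. The topological argument comes from the theory of Alexander and Yorke \cite{AY}, Ize \cite{I}, and Chow, Mallet-Paret and Yorke \cite{CMY}. Computer-assisted constructions of planar periodic flows with steady forces, under other boundary conditions, are in \cite{AK,C}.

Section 2 fixes the setting. Section 3 defines the control problems and contains two elementary lemmas. Section 4 treats time-dependent controls and Section 5 time-independent controls. These two sections are independent of each other.

\section{Mathematical Setting}

Throughout, $\Om\subset\R^2$ is bounded and simply connected, with $C^\infty$ boundary. As in \cite{T}, $H$ and $V$ are the closures in $L^2$ and $H^1$ of the divergence-free test fields, $P$ is the Leray projector, $A=-P\Delta$ with $D(A)=H^2\cap V$, and
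\[
b(u,v,w)=\int_\Om(u\cdot\nabla)v\cdot w\,dx,\qquad By=P(y\cdot\nabla)y .
\]
We write $\|\cdot\|$ for the $L^2$ norm, $D_r=\{|x|<r\}$, $\T=\R/2\pi\mathbb Z$, $x^\perp=(-x_2,x_1)$ and $\nabla^\perp=(-\pa_2,\pa_1)$. Each $y\in V$ equals $\nabla^\perp\psi$ with $\psi=0$ on $\pa\Om$, and $\curl y=\Delta\psi$.

\subsection{Nonstationary Navier--Stokes Problem}
For $y_0\in V$ and $u\in L^2((0,T)\times\Om)^2$, the problem
\begin{equation}\label{NS}
y_t+\mu Ay+By=Pu,\qquad y(0)=y_0,
\end{equation}
has a unique solution in $C([0,T];V)\cap L^2(0,T;D(A))$, and the energy equality holds \cite{T}. We use the following local null controllability theorem only to localize the control.

\begin{thm}[see \cite{FGIP}]\label{null}
Let $\mu>0$ and let $\Om_c\subset\Om$ be open and nonempty. If $y_0\in V$ and $\|y_0\|$ is small enough, some $u\in L^2((0,1)\times\Om_c)^2$ gives $y(1)=0$ in \eqref{NS}.
\end{thm}

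\subsection{Stationary Navier--Stokes Problem}
A \emph{steady pair} is a pair $(y,u)\in V\times L^2(\Om)^2$ such that
\begin{equation}\label{SNS}
-\mu\Delta y+(y\cdot\nabla)y+\nabla p=u
\end{equation}
for some $p$. Then $y\in D(A)$, $p\in H^1(\Om)$ and $\mu\|\nabla y\|^2=(u,y)$. We do not assume that $u$ determines $y$.

\subsection{Oseen equation and circular flows}
The Oseen operator at $\hat y$ is
\[
\mathcal Aw=\mu Aw+P[(\hat y\cdot\nabla)w+(w\cdot\nabla)\hat y],\qquad D(\mathcal A)=D(\mathcal A^*)=D(A).
\]
Suppose that $\overline{D_2}\subset\Om$, and let $(r,\theta)$ be polar coordinates. For $a\in C_c^\infty(0,2)$, the field $U=a(r)x^\perp$ solves the steady Euler equations, with a radial pressure $p_U$ that is constant outside $D_2$. For $w=w_re_r+w_\theta e_\theta=\nabla^\perp\psi$ we have
\begin{equation}\label{polar}
(U\cdot\nabla)w+(w\cdot\nabla)U=a\,(\pa_\theta w_r\,e_r+\pa_\theta w_\theta\,e_\theta)+ra'w_re_\theta-2a\nabla\psi .
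\end{equation}
For small $\eta>0$ we use the stretched variable
\[
\rho=\eta^{-1}\log r,\qquad dx=\eta r^2\,d\rho\,d\theta .
\]
The \emph{layer} is $\Sigma=\{|\rho|\le\rho_1\}$, where $\rho_1$ is independent of $\eta$ and so large that all the compactly supported profiles in use vanish for $|\rho|\ge\rho_1$.

\section{Optimal control problems}

Let $z\in L^2(\Om)^2$, $k>0$, and let $\Om_c\subset\Om$ be open and nonempty. With $J$ as in the introduction and $y$ the solution of \eqref{NS}, the evolutionary problems are
\[
I^T=\min_{u\in L^2((0,T)\times\Om_c)^2}\int_0^TJ(y(t),u(t))\,dt,\qquad
I_0^T=\min_{u\in L^2(\Om)^2}\int_0^TJ(y(t),u)\,dt .
\]
The stationary problem is
\[
I=\min\{J(y,u):(y,u)\text{ is a steady pair}\}.
\]
The minima exist by the direct method, as in \cite[Section 3]{Z}. The steady controls may act in all of $\Om$. Restricting them to $\Om_c$ can only increase $I$.

A gap between the costs excludes every steady turnpike, optimal or not.

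\begin{lem}\label{noturn}
Let $(y^T,u^T)$ solve \eqref{NS} on $(0,T)$ with a fixed $y_0$, and suppose that $\limsup_{T\to\infty}\frac1T\int_0^TJ(y^T,u^T)\,dt<I$. Then no weak accumulation point of the time averages of $(y^T,u^T)$ is a steady pair, and
\begin{equation}\label{variance}
\liminf_{T\to\infty}\ \inf_{\hat y\in H}\frac1T\int_0^T\|y^T(t)-\hat y\|^2dt>0 .
\end{equation}
\end{lem}

\begin{proof}
By convexity, $J<I$ at every accumulation point, which proves the first claim. The energy equality gives $\|y^T(T)\|^2+\int_0^T\|\nabla y^T\|^2dt=O(T)$, so the averages are bounded in $V\times L^2$. The infimum in \eqref{variance} is attained at the average $m_T$ of $y^T$. If it tends to zero along a sequence, then $\frac1T\int_0^Ty^T\otimes y^Tdt-m_T\otimes m_T\to0$ in $L^1$. Averaging \eqref{NS} and passing to a subsequence, we obtain an accumulation point that is a steady pair, a contradiction.
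\end{proof}

\begin{lem}\label{excess}
Let $(\hat y,\hat u)$ be a steady pair with $\hat u\in D(A)$, and let $z=\hat y+k\mathcal A^*\hat u$. Let $y=\hat y+w$ be a steady or time-periodic solution with a time-independent control $u$. Then, $\av\cdot_t$ being the time average,
\begin{equation}\label{exc}
\av{J(y,u)}_t-J(\hat y,\hat u)=\Big\langle\tfrac12\|w\|^2+k\,b(w,w,\hat u)\Big\rangle_t+\tfrac k2\|u-\hat u\|^2 .
\end{equation}
\end{lem}

\begin{proof}
Expand the squares. The cross terms are $k\av{(u-\hat u-\mathcal Aw,\hat u)}_t$, and $P(u-\hat u)=\av{\mathcal Aw+Bw}_t$.
\end{proof}

Finally, consider the change of variables
\begin{equation}\label{scale}
\begin{gathered}
x=x_0+\ell\tilde x,\quad t=\tilde t/\lambda,\quad (y,z)=\lambda\ell(\tilde y,\tilde z),\quad u=\lambda^2\ell\tilde u,\\
\mu=\lambda\ell^2\tilde\mu,\qquad\tilde k=\lambda^2k .
\end{gathered}
\end{equation}
It preserves the equations and multiplies the running cost by a constant. By choosing $x_0$ and $\ell$ we may assume that $\overline{D_2}\subset\Om_c$. By choosing $\lambda$ we may give $k$ any convenient value.

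\section{The gap for the two-dimensional Navier--Stokes problem with time-dependent control}

\subsection{A transition between two shear flows}
In this subsection the space variables are $(\rho,\xi)\in\R\times\T$, the measure is $d\rho\,d\xi/2\pi$, and time is called $s$. For $W=\nabla^\perp\Phi=(-\Phi_\xi,\Phi_\rho)$, the field $\rho e_2+W$ solves the Euler equations with pressure $\Pi$ and force
\begin{equation}\label{F}
F=\pa_sW+\rho\,\pa_\xi W+W_1e_2+(W\cdot\nabla)W+\nabla\Pi .
\end{equation}

\begin{prop}\label{trans}
For every $\delta>0$ there are $S\ge10$, a nonzero $v_*\in C_c^\infty(\R)$ with zero integral, and smooth functions $\vartheta(s)$, $\Phi(s,\rho,\xi)$, $\Pi(s,\rho,\xi)$ with the following properties. They are $S^2$-periodic in $s$, and $\Phi,\Pi$ vanish for large $|\rho|$. Moreover $0\le\vartheta\le1$, $\vartheta=0$ on $[-2S,-S]$, $\vartheta=1$ on $[S,2S]$, and
\begin{equation}\label{cheap}
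\int_0^{S^2}\big(\|W-\vartheta v_*e_2\|^2+S^2\|F\|^2\big)\,ds\le\delta S\|v_*\|^2 .
\end{equation}
\end{prop}

\begin{proof}
Let $\av\cdot_\xi$ be the mean in $\xi$, and put $f_{\ne}=f-\av f_\xi$ and $[s]=(1+s^2)^{1/2}$. We look for
\[
W=v(s,\rho)e_2+\nabla^\perp\big(\phi(s,\rho,\xi-s\rho)\big),\qquad\av\phi_\xi=0 .
\]
Put $\nabla_s=(\pa_\rho-s\pa_\xi,\pa_\xi)$, $\Delta_s=\nabla_s\cdot\nabla_s$, $g=\Delta_s\phi$ and $\{\phi,g\}=\phi_\rho g_\xi-\phi_\xi g_\rho$. The unforced equations become
\begin{equation}\label{prof}
\pa_sg+\{\phi,g\}_{\ne}+vg_\xi-v_{\rho\rho}\phi_\xi=0,\qquad\pa_sv-\av{\phi_\xi g}_\xi=0,
\end{equation}
and we have the identity
\begin{equation}\label{rey}
\av{\phi_\xi g}_\xi=\pa_\rho\av{\phi_\xi(\pa_\rho-s\pa_\xi)\phi}_\xi .
\end{equation}
On the mode $e^{il(\xi+t\rho)}$, $l\ne0$, the operator $\Delta_s$ is multiplication by $-l^2[s-t]^2$. Since $[s]\le\sqrt2\,[s-t][t]$,
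\begin{equation}\label{orr}
\|\phi\|_{H^m}\le C[s]^{-2}\|g\|_{H^{m+2}},\qquad\|\nabla_s\phi\|_{H^m}\le C[s]^{-1}\|g\|_{H^{m+1}} .
\end{equation}
In this proof, $O(\cdot)$ for a profile refers to every $H^m$ norm.

\emph{Step 1: a power series.} Let $g_1(\rho,\xi)$ be real, smooth and compactly supported, with $\av{g_1}_\xi=0$. Put $v_1=0$ and $\phi_j=\Delta_s^{-1}g_j$. For $j\ge2$ define $g_j,v_j$, vanishing at $s=-\infty$, by
\begin{align*}
\pa_sg_j&=-\sum_{p+q=j}\big(\{\phi_p,g_q\}_{\ne}+v_p\pa_\xi g_q-\pa_\rho^2v_p\,\pa_\xi\phi_q\big),\\
\pa_sv_j&=\sum_{p+q=j}\av{g_q\pa_\xi\phi_p}_\xi .
\end{align*}
For $s\le0$, induction with \eqref{orr} and the polarized form of \eqref{rey} gives $g_j=O(1)$, $\pa_sv_j=O([s]^{-3})$ and $v_j=O([s]^{-2})$. So the definition makes sense. All $g_j,v_j$ are supported in one bounded interval of $\rho$, and $\int v_j\,d\rho=0$ by \eqref{rey}.

Since $\int_\R\Delta_s^{-1}ds=\pi\pa_\xi^{-2}$, we have $v_2(+\infty)=\pi\av{g_1\pa_\xi^{-1}g_1}_\xi=0$. Hence $v_2=O([s]^{-2})$ on all of $\R$. For $s\ge0$ it follows that
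\begin{equation}\label{growth}
\begin{gathered}
g_j=O([s]^{(j-1)/3}),\qquad\pa_sv_j=O([s]^{-3+(j-2)/3}),\\
v_j=O([s]^{(j-3)/3})\quad(j\ge3).
\end{gathered}
\end{equation}
Indeed, assume this for smaller indices. The bounds for $\pa_sv_j$ and $v_j$ follow from \eqref{rey} and \eqref{orr}. In $\pa_sg_j$, the terms containing some $\phi_p$ or $v_2$ are $O([s]^{-2+(j-2)/3})$, and the others are $O([s]^{(j-4)/3})$. Integration gives the bound for $g_j$. In particular $v_3(+\infty)$ exists.

\emph{Step 2: $v_3(+\infty)\ne0$ for some $g_1$.} Consider modes $f_i=e^{il_i(\xi+t_i\rho)}$, $i=1,2,3$, with $l_i\ne0$ and $l_1+l_2+l_3=0$. The ordered pair $(f_1,f_2)$ contributes
\[
\frac{l_2(t_2-t_1)}{l_1}\Big(\frac\pi2+\arctan(s-t_1)\Big)f_1f_2
\]
to $g_2$. We have
\[
\int_\R\Big(\frac\pi2+\arctan(s-t)\Big)\frac{ds}{[s-t']^2}=\pi\Big(\frac\pi2+\arctan\frac{t'-t}2\Big).
\]
So, with $t_{12}=(l_1t_1+l_2t_2)/(l_1+l_2)$, the ordered triple contributes
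\begin{equation}\label{triad}
-i\pi\,\frac{l_2(t_2-t_1)}{l_1l_3}\Big(\arctan\frac{t_3-t_1}2-\arctan\frac{t_{12}-t_1}2\Big)f_1f_2f_3
\end{equation}
to $v_3(+\infty)$. Apply this to $2\cos\xi+2\cos(2\xi+2\rho)$, whose modes are $(l,t)=(\pm1,0)$ and $(\pm2,1)$. For $(l_1,l_2,l_3)=(1,1,-2)$, $(1,-2,1)$ and $(-2,1,1)$, the coefficient of $-i\pi e^{-2i\rho}$ is $0$, $\pi/2$ and $-\arctan\frac12$, respectively. With the conjugate triples, the total is
\[
-2\pi\arctan(2)\sin2\rho .
\]
Now multiply this datum by $\beta(\rho/L)$, where $\beta\in C_c^\infty(-2,2)$, $0\le\beta\le1$ and $\beta=1$ on $[-1,1]$. Each $l_it_i$ is then shifted by $\lambda_i/L$, and \eqref{triad} is integrated against a Schwartz function of $(\lambda_1,\lambda_2,\lambda_3)$ with integral one. The coefficient in \eqref{triad} is continuous and has at most linear growth. Thus $v_3(+\infty)$ converges pointwise to the function above as $L\to\infty$. We fix a $g_1$ for which $v_3(+\infty)\ne0$.

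\emph{Step 3: truncation.} For small $\ep>0$ let
\[
\tau=\ep^{-14/5},\qquad S=\tau^{3/2},\qquad(g,v)=\sum_{j=1}^{100}\ep^j(g_j,v_j).
\]
Note that $\ep\tau^{1/3}=\ep^{1/15}$. For $s\le2\tau$, Step 1 gives
\[
g=O(\ep),\qquad\pa_sv=O(\ep^2[s]^{-3}),\qquad v=\ep^2v_2+\ep^3v_3+O(\ep^{3+1/15}).
\]
The residuals in \eqref{prof} consist of products with $p+q\ge101$. They are $O(\ep^{101/15})$, hence $O(\ep\tau^{-2})$.

Put $\beta_\tau=\beta(s/\tau)$, $\tilde g=\beta_\tau g$ and $\tilde v=\int_{-\infty}^s\beta_\tau\pa_sv$. Then $\tilde v-v=O(\ep^2\tau^{-2})$ for $s\le2\tau$. The corresponding field $W$ vanishes for $s\le-2\tau$. For $s\ge2\tau$ it equals $v_*e_2$, where
\[
v_*=\tilde v(2\tau)=\ep^3\big(v_3(+\infty)+o(1)\big),\qquad\int v_*\,d\rho=0.
\]
The residuals $R_g,R_v$ of $(\tilde g,\tilde v)$ in \eqref{prof} vanish for $|s|\ge2\tau$. The terms multiplied by $\beta_\tau^2-\beta_\tau$ are $O(\ep^2\tau^{-2})$ by \eqref{orr}. Therefore
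\[
R_g=\beta_\tau'g+O(\ep\tau^{-2})=O(\ep\tau^{-2}[s]),\qquad R_v=O(\ep\tau^{-2}).
\]
Let $F=R_ve_2+\nabla^\perp\big((\Delta_s^{-1}R_g)(s,\rho,\xi-s\rho)\big)$. By \eqref{orr}, $\|F\|\le C\ep\tau^{-2}$. The two sides of \eqref{F} without $\nabla\Pi$ have the same curl, and their second components have the same mean in $\xi$. So \eqref{F} holds, with $\av\Pi_\xi=-\av{W_1^2}_\xi$ and with $\Pi_{\ne}$ determined by the second component. This $\Pi$ belongs to every $H^m$ and vanishes for $|s|\ge2\tau$.

\emph{Step 4: slow return.} Choose $\vartheta$ equal to $0$ on $[-2S,0]$ and to $1$ on $[1,2S]$, with $|\vartheta'|\le CS^{-2}$ on $[2S,S^2-2S]$. On the last interval put $W=\vartheta v_*e_2$ and $\Pi=0$, so that $F=\vartheta'v_*e_2$. Extend periodically. For $|s|\le2\tau$ we have $\|W-\vartheta v_*e_2\|\le C(\ep[s]^{-1}+\ep^3)$, and in the rest of the period this difference vanishes. The left side of \eqref{cheap} is thus at most
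\[
C\big(\ep^2+\ep^6\tau+S^2\ep^2\tau^{-3}+\ep^6\big)\le C\ep^2 .
\]
On the other hand $S\|v_*\|^2\ge C^{-1}\ep^{9/5}$. So \eqref{cheap} holds strictly for small $\ep$. Fix such an $\ep$, multiply $\Phi$ and $\Pi$ by $\beta(\rho/L')$, and redefine $F$ by \eqref{F}. The inequality persists for large $L'$.
\end{proof}

\subsection{The target and a periodic flow}
Fix the objects of Proposition \ref{trans}. Constants may now depend on them and on $\Om$, but not on $\eta$ or $\mu$. Let
\[
k=S^2,\qquad c=2\pi/S^2,\qquad\mathcal C=\{|\log r|<c/2\}.
\]
Take $U=a(r)x^\perp$ with $0\le a\in C_c^\infty(0,2)$ and $a=c+\log r$ on $\mathcal C$. On this annulus $c/2\le a\le3c/2$ and $|U|\le2c$. For $1/\eta\in\N$ define
\begin{equation}\label{target}
z=U+\eta^2\nabla^\perp\Big(\vartheta(\theta/c)\int_{-\infty}^\rho v_*\Big),\qquad N^2=c\eta S\|v_*\|^2 .
\end{equation}
The field $z$ is smooth, divergence-free and supported in $D_2$. It is bounded in $W^{1,\infty}$ independently of $\eta$ and $\Om$.

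\begin{prop}\label{upper}
For small $\eta$ and all $0<\mu\le\eta^3$ there is a smooth time-periodic solution $(y,u)$, supported in $D_2$, with $\av{J(y,u)}_t\le\delta\eta^2N^2$.
\end{prop}

\begin{proof}
Evaluate $\Phi$ and $\Pi$ at $s=\theta/c$, $\rho=\eta^{-1}\log r$, $\xi=(\theta-ct)/\eta$, and put
\[
y=U+\eta^2\nabla_x^\perp\Phi,\qquad p=p_U+\eta^2(2c\Phi+\Pi).
\]
The polar components of $y-U$ are $\eta W+O(\eta^2)$, also after differentiation in $(s,\rho,\xi)$. In the layer, $\pa_t+a\pa_\theta=(a/c)\pa_s+\rho\pa_\xi$, $a=c+O(\eta)$ and $ra'=1$. By \eqref{polar} and \eqref{F}, the field $y_t+(y\cdot\nabla)y+\nabla p$ has polar components $\eta F+O(\eta^2)$ in $\Sigma$ and vanishes elsewhere. Let $u$ be this field minus $\mu\Delta y$, and note that $\mu\|\Delta y\|\le C\eta^{5/2}$. Averaging in $t$ is averaging in $\xi$, so
\[
2\av{J(y,u)}_t=c\eta^3\int_0^{S^2}\big(\|W-\vartheta v_*e_2\|^2+S^2\|F\|^2\big)ds+o(\eta^3).
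\]
The claim follows from \eqref{cheap}.
\end{proof}

\subsection{A lower bound for all steady pairs}

\begin{prop}\label{lower}
For small $\eta$ and all $0<\mu\le\eta^3$, every steady pair satisfies
\[
\|y-z\|^2+S^2\|u\|^2\ge10^{-4}\eta^2N^2 .
\]
\end{prop}

\begin{proof}
Put $\alpha=10^{-2}$. If the inequality fails, then
\begin{equation}\label{contra}
\|y-z\|\le\alpha\eta N,\qquad\|u\|\le\alpha\eta N/S .
\end{equation}
Let $w=y-U$ and $\omega=\curl y$, and let $\psi,\psi_U$ be the stream functions of $y,U$. By \eqref{contra} and the energy equality,
\begin{equation}\label{apriori}
\|w\|+\|u\|+\|\psi-\psi_U\|_{H^1}+\mu\|\omega\|^2+\mu\|\nabla w\|^2\le C\eta^{3/2}.
\end{equation}

\emph{Step 1: the viscous force.} The function $\psi_U$ is negative on $\overline{\mathcal C}$. Choose $\chi_0\in C_c^\infty(-\infty,0)$ with $0\le\chi_0\le1$ and $\chi_0=1$ near $\psi_U(\overline{\mathcal C})$. Then $\chi=\chi_0(\psi)$ vanishes near $\pa\Om$, and $y\cdot\nabla\chi=0$. Put
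\[
X=\mu\|\nabla(\chi\omega)\|,\qquad Y=\mu\|\omega\nabla\chi\| .
\]
Test $y\cdot\nabla\omega-\mu\Delta\omega=\curl u$ with $\mu\chi^2\omega$. The transport term vanishes, and we get $X^2-Y^2\le\|u\|(X+Y)$. Thus $X\le Y+\|u\|$.

We have $|\nabla\chi|^2\le C\chi(1+|w|^2)$, because $\chi_0'^2\le C\chi_0$. H\"older's inequality, the inequality $\|f\|_{L^6}\le C\|f\|^{1/3}\|\nabla f\|^{2/3}$ in $H^1_0$, and \eqref{apriori} give
\begin{align*}
Y^2&\le C\mu^2\|\omega\|^2+C\mu^2\|\chi\omega\|_{L^6}\|\omega\|\|w\|_{L^6}^2\\
&\le C\eta^{9/2}+C\big(\mu\|\omega\|\|\nabla w\|\big)^{4/3}\|w\|^{2/3}X^{2/3}
\le C\eta^{9/2}+C\eta^3X^{2/3}.
\end{align*}
Hence $X\le C\eta^{3/2}(1+X^{1/3})$, so $X\le C\eta^{3/2}$ and $Y\le C\eta^2$. Since $\Delta y=\nabla^\perp\omega$,
\begin{equation}\label{visc}
\|\chi(u+\mu\Delta y)\|\le\|u\|+X+Y\le2\|u\|+C\eta^2 .
\end{equation}

\emph{Step 2: the pressure.} Extend $w$ by zero and let $q_2=(-\Delta)^{-1}\Div\Div(w\otimes w)$ in $\R^2$. This is a Calder\'on--Zygmund operator applied to $w\otimes w$, and $L^1\subset H^{-2}$. So
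\[
|\{|q_2|>t\}|\le C\eta^3/t,\qquad\|q_2\|_{H^{-2}}\le C\eta^3 .
\]
By \eqref{SNS} and \eqref{apriori}, the function $q_1=p-p_U-q_2$ satisfies
\[
\Delta q_1=\Div\big(u-2(w\cdot\nabla)U\big),\qquad\|\nabla q_1\|_{H^{-3}(D_2)}\le C\eta^{3/2}.
\]
After adding a constant to $p$, interior elliptic regularity gives $\|q_1\|_{H^1(D_{3/2})}\le C\eta^{3/2}$.

\emph{Step 3: the Bernoulli function.} Since $\pa_r\psi_U>0$ on $\overline{\mathcal C}$, there is $\mathcal H\in C_c^\infty(\R)$ with $\mathcal H(\psi_U)=p_U+\frac12|U|^2$ on $\mathcal C$. Define
\[
h=\frac{p+\frac12|y|^2-\mathcal H(\psi)}{c\eta}\in H^1(\Om),\qquad\zeta=\vartheta(\theta/c)v_*(\rho).
\]
Multiplying \eqref{SNS} by $y$, we obtain
\begin{equation}\label{bern}
c\eta\,y\cdot\nabla h=y\cdot(u+\mu\Delta y).
\end{equation}
On $\mathcal C$ we can write
\[
h=\frac ac\,\zeta+\frac{U\cdot(y-z)}{c\eta}+h_1+h_2,
\]
where $c\eta h_1=q_1-\mathcal H(\psi)+\mathcal H(\psi_U)$ and $c\eta h_2=q_2+\frac12|w|^2$. By Step 2 and \eqref{apriori},
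\[
\|h_1\|_{L^4(\mathcal C)}^4\le C\eta^2,\qquad|\{|h_2|>t\}|\le C\eta^2/t .
\]
Let $m=\|v_*\|_{L^\infty}$ and $G=\min\{m,(|h|-\eta^{1/4})_+\}$. Split $h_1$ into a part bounded by $\eta^{1/4}$ and a part bounded by $\eta^{-1/4}h_1^2$. This gives, on $\mathcal C$,
\[
\big|G-|\zeta|\big|\le2\eta^{-1}|y-z|+\eta^{-1/4}h_1^2+\min\{m,|h_2|\}+C\eta^{1/4}\mathbf 1_\Sigma .
\]
The last three terms are $o(\eta^{1/2})$ in $L^2(\mathcal C)$. Also $|\mathcal C\cap\{\chi\ne1\}|\le C\eta^3$ by \eqref{apriori}. So $\gamma=\chi G\in H^1\cap L^\infty$ satisfies, for small $\eta$,
\begin{equation}\label{close}
\big\|\gamma-|\zeta|\big\|_{L^2(\mathcal C)}\le3\alpha N .
\end{equation}

\emph{Step 4: the flux of $\gamma^2$.} Let $\varphi=\varphi_1(r)\varphi_2(\theta/c)$. Here $0\le\varphi_1\le1$ is a smooth cutoff, supported in $\mathcal C$ and equal to $1$ near $r=1$. On one period, $\varphi_2$ equals $1$ on $[-S,S]$, vanishes outside $[-2S,2S]$, and is affine in between. Since $\Div y=0$,
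\begin{equation}\label{flux}
-\int\gamma^2\,y\cdot\nabla\varphi\,dx=2\int\varphi\gamma\,y\cdot\nabla\gamma\,dx .
\end{equation}
On the left side, $w$ contributes $O(\eta^2)$. On the sector $S<\theta/c<2S$ we have $-U\cdot\nabla\varphi\ge\varphi_1/2S$, and the norm of $\zeta$ there is $(1+o(1))N$. On the sector $-2S<\theta/c<-S$ we have $|U\cdot\nabla\varphi|\le3/2S$ and $\zeta=0$. Elsewhere $U\cdot\nabla\varphi=0$. By \eqref{close}, the left side of \eqref{flux} is at least
\[
\Big(\tfrac12(1-3\alpha)^2-\tfrac{27}2\alpha^2-o(1)\Big)\frac{N^2}S\ge0.4\,\frac{N^2}S .
\]
On the right side, $c\eta|y\cdot\nabla\gamma|\le|y|\,|\chi(u+\mu\Delta y)|$ by \eqref{bern}, and $\|\varphi\gamma\|\le3N$ by \eqref{close}. By \eqref{visc} and \eqref{contra}, this side is at most
\[
\frac2{c\eta}\big(2\|u\|+C\eta^2\big)\big(6cN+m\|w\|\big)\le\big(24\alpha+o(1)\big)\frac{N^2}S .
\]
Since $24\alpha=0.24$, this is a contradiction for small $\eta$. All error terms are uniform in $0<\mu\le\eta^3$.
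\end{proof}

The constant $10^{-4}$ does not depend on $\delta$. This gives the first main result.

\begin{thm}\label{thmA}
Let $\Om_c\subset\Om$ be open and nonempty, and let $k>0$, $M>1$ and $\ep_0>0$. There are a divergence-free target $z\in C_c^\infty(\Om_c)^2$ with $\|z\|_{L^\infty}+\|z\|_{H^1}\le\ep_0$, and numbers $\mu_0,\iota>0$, such that for every $0<\mu\le\mu_0$ and every $y_0\in V$,
\[
\limsup_{T\to\infty}\frac{I^T}T\le\iota\qquad\text{and}\qquad I\ge M\iota .
\]
Moreover, every family of optimal states satisfies \eqref{variance}.
\end{thm}

\begin{proof}
Apply Proposition \ref{trans} with $\delta=10^{-4}/2M$. In \eqref{scale} take $\lambda=S/\sqrt k$ and $x_0\in\Om_c$. The targets \eqref{target} are uniformly Lipschitz. So we can fix $\ell$ small enough that $x_0+\ell\overline{D_2}\subset\Om_c$ and that all of them have size at most $\ep_0$ in the original variables.

We now work in the rescaled variables. Fix $\eta$ so that Propositions \ref{upper} and \ref{lower} hold, and put $\mu_0=\eta^3$ and $\iota=\delta\eta^2N^2$. Proposition \ref{lower} gives $I\ge M\iota$.

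Given $y_0$, use the zero control until $\|y(t)\|$ is small, and then reach the rest state by Theorem \ref{null}. Next follow the periodic flow of Proposition \ref{upper}, multiplied by a smooth function of $t$ that goes from $0$ to $1$ in unit time. The force needed for this is supported in $D_2$. From then on, stay on the periodic flow. The cost of the transient is independent of $T$, so $\limsup I^T/T\le\iota$. The last assertion follows from Lemma \ref{noturn}.
\end{proof}

\begin{rem}\label{remsharp}
Let $\lambda_1$ be the first eigenvalue of $A$. The energy equality gives $\mu^2\lambda_1^2\int_0^T\|y\|^2\le\int_0^T\|u\|^2+C$, and $I\le\frac12\|z\|^2$. By the Cauchy--Schwarz inequality, every target satisfies
\[
I\le\Big(1+\frac1{k\mu^2\lambda_1^2}\Big)\liminf_{T\to\infty}\frac{I^T}T .
\]
So the restriction to small viscosities in Theorem \ref{thmA} is necessary.
\end{rem}

\begin{rem}
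The quantities $\sqrt{2I}$ and $\sqrt{2I^T/T}$ are $1$-Lipschitz functions of $z\in L^2$. Hence any prescribed factor occurs on an $L^2$-open set of targets that does not depend on $\mu\le\mu_0$. A terminal cost $(q_0,y(T))$, as in \cite{Z}, changes $I^T$ by $O(\sqrt T)$ and does not affect the result.
\end{rem}

\section{The gap for the two-dimensional Navier--Stokes problem with time-independent control}

Now the wave has to sustain itself. We first design a profile for the layer, then transfer it to $\Om$, and finally apply a degree argument. Spaces are complexified in spectral statements.

\subsection{The profile}
For integers $j\ge1$ let $\Delta_j=\pa_\rho^2-j^2$. To $\omega\in L^2(\R)$ we associate $\phi=\Delta_j^{-1}\omega$ and the velocity $W=(-ij\phi,\phi')$. For real $v\in C_c^\infty(\R)$ put
\[
\mathcal R_j[v]\omega=ij(v\omega-v''\phi),\qquad Q_j[v](\omega)=\int_\R v'\re(W_1\overline{W_2})\,d\rho .
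\]
The operator $\mathcal R_j[v]$ is bounded on $L^2$ and compact from $H^2$ to $L^2$. Given $v_0$ and $\kappa\ge0$, consider the Orr--Sommerfeld operators
\[
\mathcal L_j^\kappa=-\Delta_j+\kappa\mathcal R_j[v_0].
\]
Their spectrum in $\re\lambda<1$ consists of isolated eigenvalues of finite multiplicity, and
\begin{equation}\label{evb}
\re\lambda\ge j^2-C\kappa,\qquad|\im\lambda|\le C\kappa j .
\end{equation}
We call $\kappa$ \emph{unstable} if some $\mathcal L_j^\kappa$ has an eigenvalue with $\re\lambda<0$, and \emph{neutral} if some $\mathcal L_j^\kappa$ has one with $\re\lambda=0$.

\begin{lem}\label{unst}
There are $v_0\in C_c^\infty(\R)$ and $\kappa_1>0$ such that $\kappa_1$ is unstable and not neutral.
\end{lem}

\begin{proof}
We use the operator Rouch\'e theorem \cite{GS}: for a holomorphic family of compact operators $K(\lambda)$, an isolated point at which $1-K(\lambda)$ is not invertible persists, nearby, under holomorphic perturbations that are locally uniformly small in norm.

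The equation $\mathcal R_1[v]\omega=i\nu\omega$, $\im\nu>0$, reads $\phi=\Delta_1^{-1}(v''\phi/(v-\nu))$. The operator on the right is compact on $H^1$, and it depends continuously in norm on the real function $v\in H^1$. Take Rayleigh's triangular jet $v=(1-|\rho|)_+$, see \cite{DR}, and $\omega=A_0\delta_0+A_1(\delta_1+\delta_{-1})$. A nonzero solution exists when
\[
\nu^2-\tfrac12(1+e^{-2})\nu+e^{-2}=0 .
\]
The roots are not real. Hence, for a mollification $v_0$ of $v$, the operator $\mathcal R_1[v_0]$ has an isolated eigenvalue in $\re\lambda<0$.

We add viscosity in the standard way, as in \cite{ABC}. In that half-plane, the operators $(-\kappa^{-1}\Delta_1+iv_0-\lambda)^{-1}$ are bounded by $1/|\re\lambda|$ and converge strongly to $(iv_0-\lambda)^{-1}$ as $\kappa\to\infty$. After composition with the compact operator $v_0''\Delta_1^{-1}$, the convergence holds in norm, locally uniformly. So all large $\kappa$ are unstable.

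The relevant eigenvalues are locally finite in number and are given by Puiseux series in $\kappa$ \cite{K}. Thus the neutral set is locally a finite union of points and intervals. It is closed and does not contain $0$. Suppose that it contains the unstable set, which is open and nonempty. Let $\kappa_*>0$ be the left endpoint of its first nontrivial interval. Then no $\kappa<\kappa_*$ is unstable. Some branch $\sum_la_l(\kappa-\kappa_*)^{l/p}$ is imaginary for $\kappa>\kappa_*$, so all $a_l$ are imaginary. The sum of its $p$ determinations is then imaginary for $\kappa<\kappa_*$ as well. Their real parts are nonnegative, so they all vanish. This contradicts the choice of $\kappa_*$.
\end{proof}

Given $v_1,v_2\in C_c^\infty(\R)$ and $c>0$, define
\[
v(\theta,\rho)=\kappa v_0+v_1\cos\theta+v_2\sin\theta,\qquad f=c\,\pa_\theta v-\pa_\rho^2v .
\]
For $\varsigma\in\R$ consider on $L^2(\T\times\R)$ the operators
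\[
\mathcal T_j=c\,\pa_\theta-ij\varsigma-\Delta_j+\mathcal R_j[v(\theta,\cdot)] .
\]
We reduce them to matrices with maps of the form
\[
E_ja=\sum_{m\le d_j}a_me_{jm}(\rho),\qquad
\Lambda_j\omega=\Big(\int_\R\av\omega_\theta\,e^*_{jm}\,d\rho\Big)_{m\le d_j},
\]
where $a\in\C^{d_j}$ and $e_{jm},e^*_{jm}\in C_c^\infty(\R)$.

\begin{lem}\label{micro}
One can choose $v_1$ with zero integral, a translate $v_2$ of $v_1$ such that the two are supported in disjoint intervals, a number $c>0$, a rectangle $\mathcal D=[0,\kappa_1]\times[-\varsigma_1,\varsigma_1]$, and maps $E_j,\Lambda_j$ with $d_j=0$ for large $j$, so that the following hold for $(\kappa,\varsigma)\in\mathcal D$ and $j\ge1$.
\begin{enumerate}
\item $\mathcal T_j-\kappa E_j\Lambda_j$ is invertible.
\item The matrices $M_j=1+\kappa\Lambda_j(\mathcal T_j-\kappa E_j\Lambda_j)^{-1}E_j$ are invertible on $\pa\mathcal D$. For one orientation of $\pa\mathcal D$, the winding numbers of the $\det M_j$ are nonnegative and not all zero.
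\item If $\mathcal T_j\omega=0$ and $\omega\ne0$, then $\av{Q_j[f](\omega)}_\theta>0$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Choice of $v_1,v_2$.} Let $\mathcal N$ be the set of triples $(j,\kappa,\omega)$ such that $\kappa\in[0,\kappa_1]$ and $\omega$ is a unit eigenfunction of $\mathcal L_j^\kappa$ with imaginary eigenvalue. By \eqref{evb} and the compactness of $\mathcal R_j[v_0]:H^2\to L^2$, this set is compact. Since $W_1\ne0$ on $\mathcal N$, there are $\rho_0>0$ and an even $\chi\in C_c^\infty(-\rho_0,\rho_0)$ with
\[
\tfrac14\int\chi^2|W_1|^2d\rho>\kappa_1|Q_j[v_0''](\omega)|\quad\text{on }\mathcal N .
\]
Let $v_1=L^{-1}\chi\sin L\rho$ and $v_2=v_1(\cdot-2\rho_0)$. For $m=1,2$,
\[
\mathcal R_j[v_m]\omega=\Delta_j(-ijv_m\phi)+2ij(v_m\omega+v_m'\phi').
\]
The last term is $O(1/L)$ in $H^{-1}$. So the velocity associated with $\mathcal R_j[v_m]\omega$ is $(0,v_m'W_1)+O(1/L)$ in $L^2$. If $DQ$ denotes the real derivative of the quadratic form $Q$, then
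\[
DQ_j[v_m](\omega)\,\mathcal R_j[v_m]\omega=\int v_m'^2|W_1|^2d\rho+O(1/L).
\]
Since $v_1'^2\rightharpoonup\chi^2/2$ weakly-$*$ in $L^\infty$, we can fix $L$ so that
\begin{equation}\label{pos}
\tfrac12\sum_{m=1,2}DQ_j[v_m](\omega)\,\mathcal R_j[v_m]\omega-\kappa Q_j[v_0''](\omega)>0\quad\text{on }\mathcal N .
\end{equation}

\emph{Proof of (1) and (2).} We have $\re(\mathcal T_j\omega,\omega)\ge(j^2-\|v_{\rho\rho}\|_{L^\infty})\|\omega\|^2$. Hence there is $j_0$, independent of $c$, such that for $j>j_0$ the operator $\mathcal T_j$ is invertible and $\mathcal L_j^\kappa$ has no spectrum in $\re\lambda\le0$. For these $j$ take $d_j=0$.

For $j\le j_0$ choose $E_j\Lambda_j$ so close to $\mathcal R_j[v_0]$ in $\mathcal L(H^2,L^2)$ that $\mathcal L_j^\kappa-\kappa E_j\Lambda_j-\lambda$ is invertible for $\kappa\le\kappa_1$ and $\re\lambda\le0$. The function
\[
m_j(\kappa,\lambda)=\det\big(1+\kappa\Lambda_j(\mathcal L_j^\kappa-\kappa E_j\Lambda_j-\lambda)^{-1}E_j\big)
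\]
is holomorphic in $\lambda$ and vanishes exactly at the eigenvalues of $\mathcal L_j^\kappa$. It equals $1$ for $\kappa=0$ and tends to $1$ uniformly as $|\lambda|\to\infty$. By the argument principle, for large $\varsigma_1$ the winding number of $m_j(\kappa,ij\varsigma)$ on $\pa\mathcal D$ is the number of zeros of $m_j(\kappa_1,\cdot)$ in $\re\lambda<0$. By Lemma \ref{unst}, it is well defined for all $j$ and positive for some $j$.

On functions with zero mean in $\theta$, the operator $(c\pa_\theta-\Delta_j)^{-1}$ has norm at most $1/c$. The other terms of $\mathcal T_j$ are bounded independently of $c$. By block inversion, (1) holds for large $c$, and
\begin{equation}\label{avg}
(\mathcal T_j-\kappa E_j\Lambda_j)^{-1}\to(\mathcal L_j^\kappa-\kappa E_j\Lambda_j-ij\varsigma)^{-1}\av\cdot_\theta
\end{equation}
in norm as $c\to\infty$, uniformly on $\mathcal D$. This gives (2) for large $c$.

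\emph{Proof of (3).} Consider normalized elements $\omega$ of the kernels along a sequence $c\to\infty$. They satisfy $\omega=-\kappa(\mathcal T_j-\kappa E_j\Lambda_j)^{-1}E_j\Lambda_j\omega$. By \eqref{avg}, a subsequence converges in $L^2$ to some $\omega_*$ with $(j,\kappa,\omega_*)\in\mathcal N$. The part of the equation with zero mean in $\theta$ then gives
\[
c\,(\omega-\av\omega_\theta)\to\big(\cos\theta\,\mathcal R_j[v_2]-\sin\theta\,\mathcal R_j[v_1]\big)\omega_*\quad\text{in }L^2 .
\]
Since $f=c(v_2\cos\theta-v_1\sin\theta)-v_{\rho\rho}$, the quantity $\av{Q_j[f](\omega)}_\theta$ converges to the expression \eqref{pos} at $\omega_*$. So (3) holds for all large $c$.
\end{proof}

\subsection{The stationary optimum}
Fix the objects of Lemma \ref{micro} and put $\eta=\sqrt\mu$. Take $U=a(r)x^\perp$ with $a\in C_c^\infty(0,2)$ equal to $c$ on the annulus $\mathcal C'=\{\frac12<r<\frac32\}$. For $\kappa\in[0,\kappa_1]$ define
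\[
\Psi=\int_{-\infty}^\rho v,\qquad Z=\eta^2\nabla^\perp\Psi,\qquad\hat y=U+Z,\qquad\hat u=\mu A\hat y+B\hat y .
\]
The field $Z$ is supported in $\Sigma$, with $Z_\theta=\eta v/r$, $Z_r=O(\eta^2)$ and $\nabla Z=O(1)$. Let $\mathcal A$ be the Oseen operator at $\hat y$. All estimates below are uniform in $\kappa$.

\begin{lem}\label{opt}
For small $\eta$, $\hat u\in C_c^\infty(D_2)^2$, and for every vector $w$,
\begin{equation}\label{gradu}
(w\cdot\nabla)\hat u=f_\rho\,w_re_\theta+O(\eta^{1/2})|w|\quad\text{in }\Om .
\end{equation}
If $k>0$ is fixed and $\eta$ is small, then $(\hat y,\hat u)$ is the unique optimal steady pair for the target $z=\hat y+k\mathcal A^*\hat u$.
\end{lem}

\begin{proof}
By \eqref{polar},
\begin{equation}\label{uhat}
\hat u=c\eta^2\nabla^\perp\pa_\theta\Psi-\eta^2\Delta Z-\eta^2\Delta U+BZ .
\end{equation}
We claim that $\Div\Div(Z\otimes Z)$ is orthogonal to all harmonic polynomials. This is clear for degree at most one. It holds for homogeneous ones of degree at least three, because only angular modes of order at most two occur. For degree two it means $\int((\pa_1+i\pa_2)\Psi)^2dx=0$. Write $\Psi_m=\int_{-\infty}^\rho v_m$. After integration in $\theta$, this integral is a multiple of
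\[
\int_\R\big((\eta^{-1}\pa_\rho+1)(\Psi_1+i\Psi_2)\big)^2d\rho .
\]
It vanishes because $\Psi_1$ and $\Psi_2$ are translates with disjoint supports.

So the Newtonian potential $q$ of $\Div\Div(Z\otimes Z)$ vanishes outside $D_{3/2}$. Thus $BZ=(Z\cdot\nabla)Z+\nabla q$ has compact support, and it is also the Leray projection in $\R^2$. The derivatives of order $l$ of $(Z\cdot\nabla)Z$ are $O(\eta^{2-l})$ and supported in $\Sigma$. Therefore $\|BZ\|_{H^l}\le C\eta^{5/2-l}$, and Schauder's estimate gives $\|BZ\|_{C^{1,1/2}}\le C\eta^{1/2}$. Differentiating the other terms of \eqref{uhat}, we obtain \eqref{gradu}. Since $U\cdot\nabla=c\,\pa_\theta$ in $\Sigma$, we also obtain
\begin{equation}\label{small}
\|\hat u\|+\|\mathcal A^*\hat u\|\le C\eta^{3/2}.
\end{equation}

Let $(\hat y+w,u)$ be a steady pair with cost at most $J(\hat y,\hat u)$. By \eqref{small}, $\|w\|\le C\eta^{3/2}$. By \eqref{exc} and \eqref{gradu}, $\|u-\hat u\|\le C\|w\|$. The energy estimate for $w$ then gives $\eta\|\nabla w\|\le C\|w\|$. By Ladyzhenskaya's inequality, $R=Z\otimes w+w\otimes Z+w\otimes w$ satisfies $\|R\|\le C\eta^{1/2}\|w\|$.

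In $\mathcal C'$ the vorticity of $U$ is constant, and $\pa_\theta\curl w=-\Delta(rw_r)$. So the vorticity equation for $w$ reads there
\[
\Delta G=\curl(u-\hat u),\qquad G=-crw_r-\eta^2\curl w+\Delta^{-1}\curl\Div R,
\]
with $\Delta^{-1}$ taken in $\R^2$. Since $\|G\|\le C\|w\|$, interior regularity bounds $G$ by $C\|w\|$ in $H^1$ near the unit circle. Thus $\|G\|_{L^2(\Sigma)}\le C\eta^{1/2}\|w\|$, and the same bound follows for $w_r$. By \eqref{gradu}, $|b(w,w,\hat u)|\le C\eta^{1/2}\|w\|^2$. For small $\eta$, \eqref{exc} now forces $w=0$ and $u=\hat u$.
\end{proof}

\subsection{The Oseen operator at high frequency}
Let $n=\lfloor1/\eta\rfloor$, $\sigma=cn+\varsigma$ and $\mathcal T_j^\eta=\mathcal A-ij\sigma$. For $w\in D(A)$ and a given $j$, define functions of $(\theta,\rho)$ by
\[
W^\eta=\eta^{1/2}e^{-ijn\theta}(w_r,w_\theta),\qquad\omega^\eta=\eta^{3/2}e^{-ijn\theta}\curl w .
\]
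Put
\[
\Lambda_j^\eta w=\Lambda_j\omega^\eta,\qquad E_j^\eta a=P\Big(\frac ij\,\eta^{-1/2}e^{ijn\theta}(E_ja)\,e_r\Big).
\]

\begin{lem}\label{macro}
There is $\gamma_0>0$ such that for small $\eta$ the following hold. Assertions (1) and (2) of Lemma \ref{micro} are true for $\mathcal T_j^\eta,E_j^\eta,\Lambda_j^\eta$ and the corresponding matrices $M_j^\eta$. If $(\kappa,\varsigma)\in\mathcal D$, $j\ge1$ and $\mathcal T_j^\eta w=0$, then
\begin{equation}\label{gain}
\re b(w,\overline w,\hat u)\le-\gamma_0\|w\|^2 .
\end{equation}
\end{lem}

\begin{proof}
If $\mathcal T_j^\eta w=0$, the real and imaginary parts of the energy identity give $\eta\|\nabla w\|\le C\|w\|$ and $j\sigma\|w\|\le C\|w\|_{H^1}$. So $\mathcal T_j^\eta$ is injective for all $j$ above a bound independent of $\eta$. All our operators are Fredholm of index zero from $D(A)$ to $H$. It therefore suffices to treat one fixed $j$.

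\emph{Step 1: the circular flow.} Let $\mathcal A_U$ be the Oseen operator at $U$, and suppose that $(\mathcal A_U-ij\sigma)w=F$. We claim that
\begin{equation}\label{res}
\|w\|+\eta\|\nabla w\|+\eta^2\|w\|_{H^2(D_2)}\le C\|F\| .
\end{equation}
The real and imaginary parts of the energy identity give
\begin{equation}\label{reim}
\eta\|\nabla w\|\le C(\|w\|+\|F\|),\qquad\|w\|\le C\eta\big(\|\nabla w\|_{L^2(D_2)}+\|F\|\big).
\end{equation}
Let $\omega=\curl w$, and let $\chi\in C_c^\infty(\Om)$ equal $1$ near $\overline{D_2}$. Test the vorticity equation with $\chi^2\overline\omega$ and take real parts. The terms $ij\sigma\omega$ and $U\cdot\nabla\omega$ drop out, and
\[
\eta^2\|\nabla(\chi\omega)\|^2\le C\big(\eta^2\|\omega\|^2+\|w\|\|\omega\|+\|F\|\|\omega\|+\|F\|\|\nabla(\chi\omega)\|\big).
\]
With \eqref{reim} and interior regularity this yields $\eta^2\|w\|_{H^2(D_2)}\le C(\|F\|+\eta^{1/2}\|w\|)$. Insert the inequality $\|\nabla w\|_{L^2(D_2)}^2\le C\|w\|\|w\|_{H^2(D_2)}$ in the second part of \eqref{reim}. We get $\|w\|\le C\|F\|$, and \eqref{res} follows.

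\emph{Step 2: compactness.} Put $|w|_\Sigma=\|w\|_{L^2(\Sigma)}+\eta\|\nabla w\|_{L^2(\Sigma)}$, so that $|\Lambda_j^\eta w|\le C|w|_\Sigma$. If $\mathcal T_j^\eta w=E_j^\eta a$, then \eqref{res} applies with
\begin{equation}\label{Fb}
\|F\|\le C(|a|+|w|_\Sigma).
\end{equation}
Consider such solutions along a sequence $\eta\to0$, with $(\kappa,\varsigma,a)$ convergent and $|w|_\Sigma$ bounded. In $\mathcal C'$,
\[
c(\pa_\theta-ijn)\curl w=\curl(F+\eta^2\Delta w+ij\varsigma w),
\]
and the last bracket is bounded in $L^2(\mathcal C')$. Let $w^K$ be the part of $w|_{\mathcal C'}$ whose polar components have angular frequencies $l$ with $|l-jn|>K$. Then $\Div w^K=0$ and $\curl w^K=\curl F^K$, with $\|F^K\|_{L^2(\mathcal C')}\le C/K$. Subtract from $w^K$ the Leray projection in $\R^2$ of $F^K\mathbf 1_{\mathcal C'}$. What remains is harmonic and bounded in $L^2(\mathcal C')$, hence uniformly bounded near the unit circle. So, for each fixed $\rho_2$,
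\[
\|w^K\|_{L^2(|\rho|<\rho_2)}\le C/K+C(\rho_2)\eta^{1/2}.
\]
By \eqref{res}, $W^\eta$, $\pa_\rho^2W^\eta$ and $(\eta\pa_\theta)^2W^\eta$ are bounded in $L^2_{\rm loc}(\T\times\R)$. Apply Rellich's theorem to the finitely many remaining frequencies, and then interpolate. Along a subsequence,
\[
W^\eta\to W,\qquad\pa_\rho W^\eta\to\pa_\rho W,\qquad\eta\pa_\theta W^\eta\to0\qquad\text{in }L^2_{\rm loc}.
\]
Since $n\eta\to1$, we get $\pa_\rho W_1+ijW_2=0$ and $\omega^\eta\to\omega=\pa_\rho W_2-ijW_1$. Both $W$ and $\omega$ are in $L^2(\T\times\R)$ by \eqref{res}, so $W$ is the velocity associated with $\omega$.

In the rescaled vorticity equation, the terms $Z\cdot\nabla\curl w$, $w\cdot\nabla\curl Z$, $\eta^2\Delta\curl w$ and $\curl E_j^\eta a$ converge in distributions to $ijv\omega$, $v_{\rho\rho}W_1$, $\Delta_j\omega$ and $E_ja$. Thus
\[
\mathcal T_j\omega=E_ja,\qquad\Lambda_j^\eta w\to\Lambda_j\omega .
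\]
Moreover $|w|_\Sigma\to0$ if $\omega=0$.

\emph{Step 3: conclusion.} For small $\eta$, every solution of $(\mathcal T_j^\eta-\kappa E_j^\eta\Lambda_j^\eta)w=E_j^\eta a$ satisfies $|w|_\Sigma\le C|a|$. Otherwise, normalize $|w|_\Sigma=1$ with $a\to0$ and apply Step 2 with $a+\kappa\Lambda_j^\eta w$ in place of $a$. This gives a nonzero element of the kernel of $\mathcal T_j-\kappa E_j\Lambda_j$, which is impossible. Together with \eqref{res} and \eqref{Fb}, the bound gives injectivity, hence (1). Step 2 then shows that $M_j^\eta\to M_j$ uniformly on $\mathcal D$, which gives (2).

Finally, take a sequence of nonzero solutions of $\mathcal T_j^\eta w=0$ with $\eta\to0$. By \eqref{res} and \eqref{Fb} we may normalize $|w|_\Sigma=1$, and then $\|w\|\le C$. By \eqref{gradu} and Step 2, along a subsequence,
\[
-\re b(w,\overline w,\hat u)=\re b(w,\hat u,\overline w)\to2\pi\av{Q_j[f](\omega)}_\theta ,
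\]
where $\omega\ne0$ and $\mathcal T_j\omega=0$. The limit is positive by Lemma \ref{micro}(3). This proves \eqref{gain} by contradiction.
\end{proof}

\subsection{Periodic solutions}
The next lemma is a form of the topological principle behind \cite{AY,I,CMY}. It avoids any assumption of simplicity or nonresonance. Let $e^{i\alpha}$ act on $\C^d=\bigoplus_j\C^{d_j}$ by $(a_j)\mapsto(e^{ij\alpha}a_j)$, and let $\mathbb S$ be the unit sphere of $\C^d$.

\begin{lem}\label{top}
Let $\mathbf M=\bigoplus_jM_j$ be continuous on $\mathcal D$ and have the properties in Lemma \ref{micro}(2). If $\mathcal F:\mathcal D\times\mathbb S\to\C^d$ is continuous and equivariant, and $|\mathcal F-\mathbf Ma|<|\mathbf Ma|$ on $\pa\mathcal D\times\mathbb S$, then $\mathcal F$ has a zero.
\end{lem}

\begin{proof}
Identify $\mathcal D$ with a closed disc with complex coordinate $\zeta$. Loops of invertible complex matrices are classified by the winding number of the determinant. So on $\pa\mathcal D\times\mathbb S$ the map $\mathcal F$ is homotopic, through equivariant maps without zeros, to $((\zeta-\zeta_l)^{m_l}a_l)_{l\le d}$. Here the $\zeta_l$ are distinct interior points, and the integers $m_l\ge0$ are not all zero.

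Let $j_l$ be the weight of the $l$-th coordinate, and substitute for $a$ the normalization of $(\beta_l^{j_l})_l$, $\beta\in\mathbb S$. Equivariant maps become sections of the bundle $\bigoplus_l\mathcal O(j_l)$, of rank $d$, over the $d$-dimensional complex manifold $\mathcal D\times\C\mathbb P^{d-1}$. The holomorphic section $((\zeta-\zeta_l)^{m_l}\beta_l^{j_l})_l$ has exactly one zero for each $l$ with $m_l>0$, and each has positive index. The sum of the indices depends only on the homotopy class of the nonvanishing boundary values. Hence $\mathcal F$ must vanish somewhere.
\end{proof}

We can now prove the second main result.

\begin{thm}\label{thmB}
Let $k>0$. There is $\mu_0>0$ with the following property. For every $0<\mu\le\mu_0$ and every $\delta>0$ there are a smooth target $z\in H$, a time-independent control $u\in H$, and a nonconstant time-periodic solution $y$ of $y_t+\mu Ay+By=u$, such that
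\begin{enumerate}
\item the stationary problem has a unique optimal pair $(\hat y,\hat u)$, and
\[
\|u-\hat u\|+\sup_t\|y(t)-\hat y\|_V\le\delta ;
\]
\item $\av{J(y,u)}_t<I$.
\end{enumerate}
Consequently, for $y_0=y(0)$ we have $\limsup_{T\to\infty}I_0^T/T<I$, and the conclusions of Lemma \ref{noturn} hold for the optimal time-independent controls and their states.
\end{thm}

\begin{proof}
By \eqref{scale} we may assume that $k=1/\gamma_0$. Fix $\mu=\eta^2$ so small that Lemmas \ref{opt} and \ref{macro} hold. Let $\mathcal X$ and $\mathcal Y$ consist of the real functions with zero time average in $H^1(\T;H)\cap L^2(\T;D(A))$ and in $L^2(\T;H)$, respectively. We look for $w\in\mathcal X$ and $(\kappa,\varsigma)\in\mathcal D$ with
\begin{equation}\label{hopf}
\sigma\pa_\tau w+\mathcal Aw+\ep(Bw-\av{Bw}_\tau)=0 .
\end{equation}
Then $y(t)=\hat y+\ep w(\sigma t)$ solves the Navier--Stokes equations with the time-independent control
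\[
u=\hat u+\ep^2\av{Bw}_\tau .
\]

Write $w=2\re\sum_{j\ge1}w_je^{-ij\tau}$. The linear part of \eqref{hopf} acts on $w_j$ as $\mathcal T_j^\eta$. Put
\[
\mathbf\Lambda w=(\Lambda_j^\eta w_j)_j\in\C^d,\qquad\mathbf Ea=2\re\sum_je^{-ij\tau}E_j^\eta a_j .
\]
The operator $\sigma\pa_\tau+\mathcal A-\kappa\mathbf E\mathbf\Lambda:\mathcal X\to\mathcal Y$ is a compact perturbation of the isomorphism $\sigma\pa_\tau+\mu A$. It is injective by Lemma \ref{macro}, so it is invertible, with inverse continuous on $\mathcal D$. The map $w\mapsto Bw-\av{Bw}_\tau$ is a bounded quadratic map from $\mathcal X$ to $\mathcal Y$. For small $\ep$ and $a\in\mathbb S$, the contraction principle gives a solution of
\[
(\sigma\pa_\tau+\mathcal A-\kappa\mathbf E\mathbf\Lambda)w+\ep(Bw-\av{Bw}_\tau)=\mathbf Ea .
\]
It is continuous in $(\ep,\kappa,\varsigma,a)$ and equivariant under time translations. The map
\[
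\mathcal F=a+\kappa\mathbf\Lambda w=(M_j^\eta a_j)_j+O(\ep)
\]
has a zero by Lemma \ref{top}. At this zero, $w\ne0$ and \eqref{hopf} holds.

Along a sequence $\ep\to0$, the zeros $(\kappa,\varsigma,a)$ converge, and $w$ converges in $\mathcal X$ to some $w^0$. We have $w^0\ne0$, because $\kappa\mathbf\Lambda w^0=-a$, and $\mathcal T_j^\eta w_j^0=0$ for all $j$. By \eqref{gain} and Parseval's identity, at the limiting value of $\kappa$,
\[
k\av{b(w^0,w^0,\hat u)}_\tau\le-\av{\|w^0\|^2}_\tau .
\]
For each $\ep$ take the target $z=\hat y+k\mathcal A^*\hat u$ that corresponds to its own value of $\kappa$. By Lemma \ref{opt}, $(\hat y,\hat u)$ is the unique stationary optimum. Lemma \ref{excess} gives
\[
\limsup_{\ep\to0}\ep^{-2}\big(\av{J(y,u)}_t-I\big)\le-\tfrac12\av{\|w^0\|^2}_\tau<0 .
\]
Since $\mathcal X\subset C(\T;V)$, both (1) and (2) hold for small $\ep$. The last assertion follows by using $u$ as a competitor for $I_0^T$.
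\end{proof}

\begin{rem}
The periodic flow has the stationary optimum $\hat y$ as its exact time average. It pays for its fluctuation in the tracking term, and saves more than that on the control. Thus the bound on the admissible controls in \cite[Section 5]{Z} cannot be removed, even when the stationary optimum is unique and the initial state is close to it. We do not claim that the periodic flow is stable.
\end{rem}

\begin{rem}
We do not know whether the ratio of the two costs is unbounded for time-independent controls. The proof of Proposition \ref{lower} uses the stream function and the scalar vorticity equation, so it does not apply in three dimensions.
\end{rem}

\end{document}
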